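# Critical Margins of Transportation-Based Relevance with Applications to Graph Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural graph retrieval models score two graphs by an optimal matching of their node embeddings, and are trained to separate relevant from irrelevant pairs by a margin. We ask how large that margin can be. For every normalized convex cost, the critical value is $1/(6\sqrt3)$. Below it, every relevance table can be ranked correctly. Above it, one fixed table defeats embeddings of every size. If relevant pairs must have hinge distance zero, as in subgraph retrieval, the critical value is $\varphi^{-5}$, where $\varphi$ is the golden ratio. At small margins $\varepsilon$, embeddings with $n$ rows can shatter $n^{1+o(1)}/\varepsilon^2$ corpus graphs, and sorting the columns reduces this to $\Theta(1/\varepsilon^2)$. Our constructions also show that locality-sensitive hashing (LSH) degenerates to a nearly linear scan once $n$ is a large multiple of the logarithm of the corpus size. Under a standard hypothesis, so does every index with polynomial preprocessing and approximation factor below 3.

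## 1 Introduction

Bourgain (1986) showed that the transportation distance over $\ell_1$ contains every finite metric space with bounded distortion. Transportation between node embeddings has since become an effective relevance model for subgraph matching and graph edit distance (Roy et al., 2022; Jain et al., 2024). Nair et al. (2026) unified these models through a convex cost. They proved that trained embedding columns are exchangeable, and used this to motivate sorting each column and hashing the result.

Their ranking loss, their approximation bound and their hashing analysis all depend on an *additive* gap between scores of *bounded* embeddings. This raises a question that distortion bounds do not settle: **which gaps can a transportation score create between relevant and irrelevant graphs?**

**Our contributions** We determine exactly which margins are available for all relevance tables, and derive consequences for retrieval.

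—*Characterization of critical margins:* The critical margin for ranking is
$$\varepsilon_{\rm rank}=\frac1{6\sqrt3}\approx0.0962,$$
for every convex cost. The critical margin for representing relevance by hinge distance zero is
$$\varepsilon_{\rm zero}=\varphi^{-5}=\frac{5\sqrt5-11}{2}\approx0.0902.$$
Sharp margin bounds were recently obtained for single-vector scores, whose margins tend to zero as the tables become richer (Bangachev et al., 2026). We know of no earlier sharp bound for transportation.

—*Applications to graph retrieval:* We obtain three results.

**(1)** Sorting loses a factor $n^{1+o(1)}$ in capacity at small margins. No increase in width recovers it.

**(2)** LSH has exponent arbitrarily close to 1, even for telling near-duplicates from unrelated embeddings. The lower bound of Jayaram et al. (2024) treats constant collision probabilities. Ours, for data-independent hashing, reaches probabilities $e^{-\Omega(n)}$.

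**(3)** Closest pair under the earth mover's distance conditionally needs nearly quadratic time at every factor below 3. The best earlier bound we know is inherited from Hamming distance (Rubinstein, 2018), and its factor tends to 1 as the time bound approaches quadratic.

## 2 Preliminaries

**Notation** An embedding is a matrix in $[0,1]^{n\times D}$. The cost $\rho:\mathbb R\to\mathbb R$ is convex, and is normalized by
$$\rho(0)=0,\qquad \rho(1)+\rho(-1)=1.$$
This covers the hinge $[t]_+$ and the edit cost $e_\ominus[t]_++e_\oplus[-t]_+$ with $e_\ominus+e_\oplus=1$. For rows $x,y$ and embeddings $X,Y$, put
$$c(x,y)=\frac1D\sum_{d=1}^D\rho(x[d]-y[d]),\qquad \delta(X,Y)=\min_{\pi\in S_n}\frac1n\sum_{u=1}^n c(x_u,y_{\pi(u)}).$$
Thus $\delta$ is the distance $\Delta$ of Nair et al. divided by $nD$. For $\rho(t)=|t|/2$ it is a multiple of the earth mover's distance over $\ell_1$.

**Relevance tables** A table is a finite bipartite graph $(Q,C,E)$ of queries, corpus items and relevant pairs.

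**Definition 1** (Margin). *Embeddings $(X_q)_{q\in Q}$ and $(Y_i)_{i\in C}$ of a common size* rank *the table with margin $\varepsilon$ if*
$$\delta(X_q,Y_i)+\varepsilon\le\delta(X_q,Y_j)\qquad\text{whenever } qi\in E,\ qj\notin E.$$
*For the hinge cost, they* represent it exactly *with margin $\varepsilon$ if $\delta=0$ on $E$ and $\delta\ge\varepsilon$ off $E$.*

The first condition says that the pairwise ranking loss vanishes.

**Definition 2** (Capacity). *$\mathrm{cap}(n,\varepsilon)$ is the largest $K$ for which the membership table, with $C=[K]$ and $Q=2^{[K]}$, can be ranked with margin $\varepsilon$ using $n$ rows and any width $D$.*

**Random rows** In constructions, a row is a $\{0,1\}$-valued random variable and $c(x,y)=\mathbb E\rho(x-y)$. It is *balanced* if its mean is $1/2$. When balanced rows are written as signs $\pm1$,
$$c(x,y)=\tfrac14\,(1-\mathbb E[xy]).\tag{1}$$
Given $M$ random rows on one probability space, we take $D=O_\rho(\zeta^{-2}\log 2M)$ independent samples as columns. By Hoeffding's inequality, with probability $0.99$ this changes every cost, and hence every distance, by at most $\zeta$. It preserves every relation $x\le y$ that holds surely. We call this step *sampling*. The resulting columns are i.i.d., and in particular exchangeable.

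**Overview of our analysis** **(1)** We bound the margin by composing three optimal matchings. **(2)** We approach the bounds using finite covers of the table. **(3)** We use the same tools, together with error-correcting codes, to study sorting and indexing.

## 3 Critical Margins of Transportation-Based Relevance

### 3.1 Setting

**(1) Free embeddings** Each graph may receive any matrix. Our impossibility results therefore hold for every architecture and optimizer.

**(2) Free size** In this section, $n$ and $D$ may depend on the table.

**(3) Arbitrary tables** Every table occurs within subgraph containment. Represent the queries by cycles of distinct lengths, and each corpus item by the disjoint union of the cycles of its queries.

### 3.2 Why a critical margin exists: a high level explanation

Walk three steps along relevant pairs. In a rich table, the endpoints usually form an irrelevant pair. However, the three optimal matchings compose to a matching between those endpoints, so their distance cannot be too large. A spectral component with correlation $\lambda$ after one step has correlation $\lambda^3$ after three. By (1), this suggests the bound
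$$\max_{0\le\lambda\le1}\frac{\lambda-\lambda^3}{4}=\frac1{6\sqrt3}.$$

Hinge distance zero adds a constraint: a query entry equal to 1 is never matched to a corpus entry equal to 0. Call such entries *occupied*. Consider the two-state Markov chain that never visits two occupied states in succession, and otherwise becomes occupied with probability $\lambda$. Two states three steps apart are both occupied with probability
$$\kappa(\lambda)=\frac{\lambda^2(1-\lambda)}{1+\lambda}.$$
This is largest at $\lambda=1/\varphi$, where it equals $\varphi^{-5}$.

The main task is to realize these correlations with finitely many rows while excluding all cheaper matchings.

### 3.3 Formal characterization of critical margins

**Overview** We first reduce every convex cost to an inner product. We then give two constructions and state the main theorem. All proofs are in Appendix C.

**Lemma 3** (Bilinear form). *There are real functions $a,b$ and random sign-valued functions $\Phi_\omega,\Psi_\omega$ on $[0,1]^D$ such that*
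$$c(x,y)=a(x)+b(y)-\tfrac14\,\mathbb E_\omega[\Phi_\omega(x)\Psi_\omega(y)].$$

**Lemma 4** (Cube cover). *Let $G$ be a finite connected graph and $0<\lambda<1$. Its vertices can be given equally long lists of balanced random rows with the following properties.*

*(a) Each row of $v$ and each row of $w$ have cost at least $(1-\lambda^{d_G(v,w)})/4$.*

*(b) The lists of adjacent vertices can be matched with every pair at cost $(1-\lambda)/4$.*

**Lemma 5** (Hard-core cover). *Let $\rho$ be the hinge and $\varepsilon<\varphi^{-5}$. The vertices of any table can be given equally long lists of random rows with the following properties.*

*(a) The lists of a relevant pair can be matched so that $x\le y$ surely in every matched pair.*

*(b) For an irrelevant pair, each query row and each corpus row have cost at least $\varepsilon$.*

*(c) Any query row and an independent copy of any corpus row have cost at least $\varepsilon$.*

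**Key result** Let $T_s$ be the table whose corpus is $[s^2]$ and whose queries are the $s$-element subsets, with relevance given by membership.

**Theorem 6** (Critical margins). *Consider either ranking, with any $\rho$ and $\varepsilon_*=\varepsilon_{\rm rank}$, or exact representation, with the hinge and $\varepsilon_*=\varepsilon_{\rm zero}$.*

*(i) If $\varepsilon<\varepsilon_*$, every table admits margin $\varepsilon$, with binary embeddings.*

*(ii) If $\varepsilon>\varepsilon_*$ and $s>(\varepsilon+\varepsilon_*)/(\varepsilon-\varepsilon_*)$, then $T_s$ does not admit margin $\varepsilon$ for any $n$ and $D$.*

**Scope of the result** Below $\varepsilon_{\rm rank}$, capacity is unbounded as $n$ varies. Above it, $\mathrm{cap}(n,\varepsilon)<4\varepsilon^2/(\varepsilon-\varepsilon_{\rm rank})^2$ for every $n$. For example, no model attains zero ranking loss at margin $0.15$ on $T_5$, which has 25 corpus items.

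## 4 Applications to Graph Retrieval

### 4.1 The capacity lost by sorting

The sorted surrogate replaces $\delta$ by
$$\delta_{\rm sort}(X,Y)=\frac1{nD}\sum_{d,u}\rho\big(\mathrm{SORT}(X[:,d])_u-\mathrm{SORT}(Y[:,d])_u\big).$$
Define $\mathrm{cap}_{\rm sort}$ as in Definition 2 with this distance. The embeddings may be chosen afresh for the surrogate.

**Theorem 7** (Capacity). *Let $0<\varepsilon\le1$.*

*(i) $\mathrm{cap}_{\rm sort}(n,\varepsilon)=\mathrm{cap}(1,\varepsilon)=\Theta(\varepsilon^{-2})$.*

*(ii) $\mathrm{cap}(n,\varepsilon)\le12n\lceil\ln(16n)/(2\varepsilon^2)\rceil+1$.*

*(iii) Let $F$ be a power of two with $4\le F\le n/2$, and let $m=\lfloor\log_F(n/2)\rfloor$. If $\varepsilon\le1/(200F)$, then*
$$\mathrm{cap}(n,\varepsilon)\ge\frac{n}{2^{19}\,m!\,F^3\,\varepsilon^2}.$$

*In particular, $\mathrm{cap}(n,\varepsilon)=n^{1+o(1)}/\varepsilon^2$ whenever $\varepsilon\le(\log n)^{-\omega(1)}$.*

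At $\varepsilon=(\log n)^{-3}$, transportation has capacity at least $n^{2/3-o(1)}$, while sorting has capacity $O(\log^6n)$.

The lower bound makes the optimal matching decode an error-correcting code. This also works at constant margin. Call a binary code *$(r,b,\eta)$-smooth* if, for every message, each message bit can be recovered with probability at least $1/2+\eta$ by reading at most $r$ code positions nonadaptively. Here each of the $N$ positions must be read with probability at most $b/N$.

**Proposition 8.** *For all $r,b,\eta$ there are $A,\varepsilon_0>0$ such that an $(r,b,\eta)$-smooth code from $k$ bits to $N$ bits gives $\mathrm{cap}(n,\varepsilon_0)\ge k/A$ for all $n\ge AN^{r+1}$.*

Locally decodable codes are smooth (Katz and Trevisan, 2000). Efremenko (2012) constructed binary three-query codes of length $\exp\exp O(\sqrt{\log k\log\log k})$. At some absolute margin, capacity therefore grows faster than every power of $\log n$. Any shorter binary constant-query codes improve this bound (see arXiv:2612.15483 for recent progress).

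### 4.2 Limits of hashing and indexing

**Locality-sensitive hashing** Two independent uniformly random binary embeddings of large width are at distance about $1/4$. We ask a hash only to distinguish that distance from a distance near zero.

**Theorem 9.** *For all $\gamma,\eta\in(0,1/8)$ there is $a>0$ with the following property. For every $n$ there is $D=O_{\rho,\gamma,\eta}(\log 2n)$ such that any random pair of maps $f,h$ on $\{0,1\}^{n\times D}$ satisfying*
$$\Pr[f(X)=h(Y)]\ \begin{cases}\ge p&\text{if }\delta(X,Y)\le\gamma,\\ \le p'&\text{if }\delta(X,Y)\ge\frac14-\gamma\end{cases}$$
*has $p\le(p'+2e^{-an})^{1-\eta}$.*

The standard LSH index takes $p'\le1/|C|$ and uses about $1/p$ tables. Once $n\ge a^{-1}\ln|C|$, we get $1/p\ge(|C|/3)^{1-\eta}$.

This is consistent with the guarantees of Nair et al. Their Theorem 18 asserts $p>p'$ without bounding the exponent. The constant in their Proposition 7 scales as $n^3B^2$, where $B$ bounds the Euclidean norm of a row, and here $B^2$ is of order $D$.

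**General indexes** We use the Orthogonal Vectors Conjecture (OVC) for randomized algorithms, which follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). It states that for each $\beta>0$ there is $A$ such that an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{A\log N}$ cannot be detected in time $O(N^{2-\beta})$.

**Theorem 10.** *Assume OVC. Fix $\tau<\tau'$ satisfying one of these conditions:*

*(a) $(1-\lambda)/4<\tau<\tau'<(1-\lambda^3)/4$ for some $\lambda\in(0,1)$;*

*(b) $\rho$ is the hinge, $\tau=0$ and $\tau'<\varphi^{-5}$.*

*For every $\beta>0$ there is $A$ such that no $O(N^{2-\beta})$-time algorithm solves the following problem. Given $N$ query and $N$ corpus embeddings, all binary, with $n\le A\log N$ and $D\le A\log\log N$, distinguish $\min\delta\le\tau$ from $\min\delta\ge\tau'$.*

Taking $\lambda=1/\sqrt3$ gives every additive gap below $\varepsilon_{\rm rank}$. Taking $\lambda\to1$ gives every ratio below 3.

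Consequently, no index for these gaps has polynomial preprocessing and query time $|C|^{1-\beta}\mathrm{poly}(n,D)$. Otherwise we could split the corpus into pieces of size $N^\theta$ for a small constant $\theta$, index each piece, and run every query on every piece in truly subquadratic total time.

## 5 Conclusions

Transportation scores can express every relevance table up to an explicit margin. That margin is the same for all convex costs, and requiring hinge distance zero lowers it by about six percent. At small margins, matching $n$ rows multiplies capacity by essentially $n$, and sorting removes this gain. The same expressiveness obstructs indexing, even with i.i.d. columns. A guarantee of fast retrieval must therefore use properties of the data or the trained model beyond exchangeability.

# Appendix

## A Limitations

**(1)** Theorem 6(i) uses very many rows. We do not claim that a trained GNN finds these embeddings, and we report no experiments. **(2)** We do not decide the endpoint $\varepsilon=\varepsilon_*$. **(3)** At a fixed small margin, our capacity bounds are superpolylogarithmic from below and $O(n\log n)$ from above. The true growth remains open.

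## B Related Work

**Expressiveness of retrieval scores** Weller et al. (2025) and Bangachev et al. (2026) study dimension and margin for single vectors. Jayaram (2026), Jayaram et al. (2026) and Agarwal et al. (2026) separate single vectors from the Chamfer score. Under that score, a corpus item can list one row for each of its queries, because unused rows cost nothing. Transportation must use every row, and this produces our thresholds.

**Geometry of transportation** Bourgain (1986) and Khot and Naor (2006) realize complicated metrics by transportation on cubes. Such constructions can already yield some positive margin. Our contribution is the optimal value. Lemma 4 combines their idea with the mod-2 homology cover, used in metric geometry by Arzhantseva, Guentner and Špakula (2012). Lifting a random walk through couplings follows the Markov type arguments of Andoni, Naor and Neiman (2015). The first step of Lemma 5 is a form of periodic approximation on trees (Bowen, 2003).

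**Codes and matchings** Computing parities with crossing paths is familiar from streaming lower bounds (Verbin and Yu, 2011). Bury and Schwiegelshohn (2015) also reduce parities to matching size. Briët, Dvir and Gopi (2017) relate locally decodable codes to failures of uniform convergence.

**Lower bounds for search** Andoni, Indyk and Krauthgamer (2008) and Kapralov and Panigrahy (2012) prove lower bounds for the earth mover's distance using cube quotients. Our doubly exponential distribution adapts the one that Andoni, Croitoru and Pătraşcu (2008) introduced for $\ell_\infty$. Ko and Song (2020) prove hardness up to factor 3 for $\ell_\infty$ and identify a barrier beyond it. Theorem 10 combines our covers with Rubinstein's protocol.

## C Proofs and Other Technical Details

### C.1 Proofs of the results in Section 3

#### C.1.1 Proof of Lemma 3

We use the classical representation of a supermodular function by a measure. On $[0,1]^2$ let
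$$H(x,y)=\rho(x)+\rho(-y)-\rho(x-y).$$
This function is continuous, vanishes on both axes, and has $H(1,1)=1$. For $x<x'$ and $y<y'$, its rectangle increment is
$$\rho(x'-y)+\rho(x-y')-\rho(x-y)-\rho(x'-y'),$$
which is nonnegative by convexity. So $H$ is the distribution function of a random pair $(s,t)$.

Take $\omega=(d,s,t)$ with $d$ independent and uniform in $[D]$. Set
$$\Phi_\omega(x)=2\cdot\mathbf 1[s\le x[d]]-1,\qquad \Psi_\omega(y)=2\cdot\mathbf 1[t\le y[d]]-1.$$
The average of $H(x[d],y[d])$ over $d$ is $\frac14\mathbb E[(1+\Phi_\omega(x))(1+\Psi_\omega(y))]$. Expanding proves the lemma. ∎

#### C.1.2 Proof of Lemma 4

Let $\partial:\mathbb F_2^{E(G)}\to\mathbb F_2^{V(G)}$ send an edge to the sum of its endpoints. Fix a vertex $v_0$ and put
$$Z_v=\{z:\partial z=v+v_0\}.$$
Since $G$ is connected, these sets are cosets of $\ker\partial$. They have two properties.

- **(P1)** For an edge $e=vw$, the map $z\mapsto z+e$ is a bijection from $Z_v$ to $Z_w$.
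- **(P2)** For $z\in Z_v$ and $z'\in Z_w$, the Hamming weight satisfies $|z+z'|\ge d_G(v,w)$. Indeed, an edge set with boundary $v+w$ contains a path from $v$ to $w$.

Let $\xi$ be a uniform sign. Independently, let $\xi_e$ be independent signs of mean $\lambda$. Give $z$ the balanced row $x_z=\xi\prod_{e\in z}\xi_e$. Then $\mathbb E[x_zx_{z'}]=\lambda^{|z+z'|}$. Both claims follow from (1), (P1) and (P2). ∎

#### C.1.3 Proof of Lemma 5

We may assume that the table $G$ is connected. To arrange this, add one vertex on each side, adjacent to the whole opposite side, and discard the two vertices at the end. Let $k$ be the maximum degree. Fix rational $\lambda,\eta\in(0,1)$ and an integer $R\ge1$.

*The chain.* Consider the chain on $\{0,1\}$ that always moves from 1 to 0, and moves from 0 to 1 with probability $\lambda$. It is reversible, its stationary probability of state 1 is $\alpha=\lambda/(1+\lambda)$, and its second eigenvalue is $-\lambda$. Run it in stationarity on the universal covering tree of $G$. Two vertices at odd distance $t$ both have label 1 with probability
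$$\alpha^2-\alpha(1-\alpha)\lambda^t=\alpha^2(1-\lambda^{t-1}).\tag{2}$$
This is zero for $t=1$. For $t\ge3$ it is at least $\alpha^2(1-\lambda^2)=\kappa(\lambda)$.

*Step 1: a finite cover that is correct up to distance $R$.* The radius-$R$ ball around any lift of $v$ is canonically the set $W_v$ of nonbacktracking walks from $v$ of length at most $R$. All its labelings have rational probabilities. For a common denominator $M$, choose maps
$$\ell_v:[M]\to\{0,1\}^{W_v}$$
that send the uniform distribution to the law of the chain.

For an edge $e=qi$, the balls around the endpoints of a lift of $e$ overlap. In terms of walks, this overlap does not depend on the lift. The maps $\ell_q$ and $\ell_i$ induce the same distribution on it. Hence there is a permutation $\sigma_e\in S_M$ such that $\ell_q(\omega)$ and $\ell_i(\sigma_e\omega)$ agree on the overlap for every $\omega$.

Form a graph on $V(G)\times S_M$ by joining $(q,g)$ to $(i,\sigma_eg)$. Let $G_1$ be one connected component. It is a finite cover of $G$. For $\omega\in[M]$, let $h_\omega(v,g)$ be the label of the center in $\ell_v(g\omega)$.

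Consider a path $(v_0,g_0),\dots,(v_t,g_t)$ in $G_1$ with $t\le R$. Its projection is nonbacktracking, so it lifts to a path in the tree. The last vertex of that path lies in all $t+1$ balls. By agreement on successive overlaps, its label in $\ell_{v_0}(g_0\omega)$ is $h_\omega(v_t,g_t)$. For uniform $\omega$, the endpoint labels therefore have the law of the chain at distance $t$. In particular, adjacent vertices never both have label 1.

*Step 2: removing correlations at larger distances.* Form the sets $Z_w$ of Section C.1.2 for $G_1$. The rows of $v\in V(G)$ are indexed by the union of the $Z_w$ over all $w$ above $v$. These unions have equal size.

Choose $J\subseteq E(G_1)$ by including each edge independently with probability $\eta$. For each pattern $p\in\mathbb F_2^J$, draw an independent uniform $\omega_p\in[M]$. For $z\in Z_w$, put
$$H_z=h_{\omega_{z|_J}}(w).$$
Define the query and corpus rows by
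$$x_z=H_z\cdot\mathbf 1[\text{no edge at }w\text{ lies in }J],\qquad y_z=1-H_z.$$
The hinge cost is $c(x_z,y_{z'})=\Pr[x_z=1,\ H_{z'}=1]$.

For a relevant pair, match $z\in Z_w$ to $z+e$, where $e$ is the lift of that pair at $w$. This is a bijection by (P1). If $x_z=1$, then $e\notin J$, so $z$ and $z+e$ use the same $\omega_p$. Step 1 gives $H_{z+e}=0$. This proves (a).

For an irrelevant pair, take $z\in Z_w$ and $z'\in Z_{w'}$ above its two vertices. The distance $t=d_{G_1}(w,w')$ is odd and at least 3. Condition on $J$.

- If the patterns of $z$ and $z'$ differ, both labels are 1 with probability $\alpha^2\ge\kappa(\lambda)$.
- If they agree and $t\le R$, that probability is at least $\kappa(\lambda)$ by (2).

When $t>R$, the patterns agree with probability at most $(1-\eta)^R$, by (P2). The indicator in $x_z$ vanishes with probability at most $k\eta$. Thus
$$c(x_z,y_{z'})\ge\kappa(\lambda)-(1-\eta)^R-k\eta.$$
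For independent copies, the cost is at least $\alpha^2-k\eta$, so the same bound holds. Choose $\lambda$ near $1/\varphi$, then $\eta$ small, then $R$ large. This proves (b) and (c). ∎

#### C.1.4 Proof of Theorem 6

**Part (i).** For ranking, make the table connected as above and apply Lemma 4 with $\lambda=1/\sqrt3$. Irrelevant pairs have graph distance at least 3, so the margin is at least $(\lambda-\lambda^3)/4=\varepsilon_{\rm rank}$. For exact representation, apply Lemma 5 with a slightly larger $\varepsilon$. Sampling finishes both cases.

**Part (ii).** Suppose $T_s$ admits margin $\varepsilon$. Fix an optimal matching for each relevant pair. Together these form a biregular bipartite graph on $(Q\times[n])\sqcup(C\times[n])$.

Give both sides the uniform probability measure, and let $B:L^2(C\times[n])\to L^2(Q\times[n])$ average over neighbors. Then $B^*$ also averages over neighbors, $\|B\|\le1$, and both operators preserve constants.

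Let $y_0,x_1,y_2,x_3$ be a random walk from a uniform corpus row. Let $i_0,q_1,i_2,q_3$ be its projection to $T_s$. Given the projection, $y_0$ is a uniform row of $Y_{i_0}$, and $x_3$ is its image under a bijection. Therefore
$$\mathbb E\,c(x_1,y_0)=\mathbb E\,\delta(X_{q_1},Y_{i_0}),\qquad \mathbb E\,c(x_3,y_0)\ge\mathbb E\,\delta(X_{q_3},Y_{i_0}).$$

The pair $(q_1,i_0)$ is a uniform relevant pair. By symmetry, $(q_3,i_0)$ is a mixture of a uniform relevant pair and a uniform irrelevant pair. The latter has weight
$$\Big(1-\frac1s\Big)\frac{s^2-s}{s^2-1}=\frac{s-1}{s+1}.$$
The query is uniform in both parts of the mixture, so
$$\varepsilon\,\frac{s-1}{s+1}\le\mathbb E\,c(x_3,y_0)-\mathbb E\,c(x_1,y_0).\tag{3}$$
It suffices to bound the right side by $\varepsilon_*$, since that gives $s\le(\varepsilon+\varepsilon_*)/(\varepsilon-\varepsilon_*)$.

*Ranking.* In Lemma 3, the terms $a$ and $b$ cancel, because $x_1$ and $x_3$ have the same law. By the singular value decomposition, the right side of (3) is
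$$\tfrac14\mathbb E_\omega\langle\Phi_\omega,(B-BB^*B)\Psi_\omega\rangle\le\tfrac14\max_{0\le\sigma\le1}(\sigma-\sigma^3)=\frac1{6\sqrt3}.$$

*Exact representation.* For uniform $d\in[D]$ and $t\in[0,1]$, put $f(x)=\mathbf 1[x[d]>t]$ and $g(y)=\mathbf 1[y[d]\le t]$. Then $c(x,y)=\mathbb E_{d,t}f(x)g(y)$. Relevant pairs have distance zero, so $\langle f,Bg\rangle=0$ for almost every $(d,t)$.

Fix such a $(d,t)$. Let $\lambda=1/\varphi$ and $r=\sqrt{\mathbb Ef\,\mathbb Eg}$. Since $\mathbb Ef+\mathbb Eg\ge2r$,
$$\|f-\mathbb Ef\|_2\,\|g-\mathbb Eg\|_2=r\sqrt{(1-\mathbb Ef)(1-\mathbb Eg)}\le r(1-r).$$
The operator $BB^*B-3\lambda^2B$ multiplies constants by $1-3\lambda^2$ and maps mean-zero functions to mean-zero functions. As $3\lambda^2>1$, its norm is at most
$$\max_{0\le\sigma\le1}(3\lambda^2\sigma-\sigma^3)=2\lambda^3.$$
The identity $\lambda^2=1-\lambda$ gives $2\lambda^3+3\lambda^2-1=\lambda$. Hence
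$$\begin{aligned}
\langle f,BB^*Bg\rangle&=\langle f,(BB^*B-3\lambda^2B)g\rangle\\
&\le(1-3\lambda^2)r^2+2\lambda^3r(1-r)\\
&=\lambda^5-\lambda(r-\lambda^2)^2\le\varphi^{-5}.
\end{aligned}$$
Averaging over $(d,t)$ completes the proof. ∎

### C.2 Proofs of the results in Section 4.1

#### C.2.1 Counting parities by transportation

For odd $L$, let $\mu_L$ be the correlation between the majority of $L$ independent uniform signs and one of them. The usual central binomial bound gives
$$\mu_L=2^{1-L}\binom{L-1}{(L-1)/2}\ge\frac1{\sqrt{2L}}.$$

**Lemma 11.** *Let $n\ge2N$ and let $L$ be odd. There are lists of $n$ balanced random rows $X_z$, for $z=(z^1,\dots,z^L)\in(\{0,1\}^N)^L$, and $Y_{l,\mathcal S}$, for $l\in[L]$ and families $\mathcal S$ of disjoint nonempty subsets of $[N]$, such that*
$$\delta(X_z,Y_{l,\mathcal S})=\frac14-\frac{\mu_L}{16n}\sum_{S\in\mathcal S}\Big(2|S|-1+\bigoplus_{j\in S}z^l_j\Big).$$

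**Proof:** Take independent uniform signs $g^l_{j,u,v}$ for $l\in[L]$, $j\in[N]$ and $u,v\in\{0,1\}$. The query has the $2N$ rows
$$x_{j,u}=\mathrm{Maj}_{l\in[L]}\ g^l_{j,\,u,\,u\oplus z^l_j}.$$

For $S=\{j_1,\dots,j_s\}\in\mathcal S$, form a graph on $\{0,\dots,s\}\times\{0,1\}$. Join $(i-1,u)$ to $(i,v)$ by an edge carrying the sign $g^l_{j_i,u,v}$. Give a corpus row to every vertex except $(0,1)$ and $(s,1)$. This row copies the sign of each incident edge with probability $1/4$, and is otherwise a fresh uniform sign. Pad both lists to length $n$ with fresh signs.

The query row $x_{j_i,u}$ selects the edge from $(i-1,u)$ to $(i,u\oplus z^l_{j_i})$. It has correlation $\mu_L/4$ with the corpus rows at that edge's endpoints. All other query–corpus correlations vanish. By (1), the distance is $1/4-\mu_L\nu/(16n)$, where $\nu$ is the largest number of selected edges that can be assigned to distinct endpoints carrying rows.

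For each $S$, the selected edges form two disjoint paths of length $s$. If the parity is odd, each path lacks a row at one end, and all $2s$ edges can be assigned. If it is even, one path lacks rows at both ends and the other at neither, so exactly $2s-1$ can be assigned. ∎

#### C.2.2 Proof of Theorem 7

For the upper bounds, suppose the membership table on $[K]$ is ranked with margin $\varepsilon$. Let $K'=\lfloor K/2\rfloor$. For uniform $\sigma\in\{\pm1\}^{K'}$, let $X_\sigma$ be the query whose relevant items are $2i-1$ when $\sigma_i=1$ and $2i$ when $\sigma_i=-1$.

**Part (i).** The sorted distance is the cost $c$ between two rows of length $nD$. Conversely, repeating one row $n$ times realizes $c$ as a sorted distance. So the two capacities agree.

For $n=1$ we have $\varepsilon K'\le\sum_i\sigma_i(c(x_\sigma,y_{2i})-c(x_\sigma,y_{2i-1}))$. Take expectations and apply Lemma 3:
$$\varepsilon K'\le\tfrac14\,\mathbb E\Big|\sum_i\sigma_i\big(\Psi_\omega(y_{2i-1})-\Psi_\omega(y_{2i})\big)\Big|\le\tfrac12\sqrt{K'}.$$
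Thus $K\le1+1/(2\varepsilon^2)$.

For the converse, take odd $K$ and independent signs $y_1,\dots,y_K$. For $\sigma\in\{\pm1\}^K$, use the query $\mathrm{Maj}_i(\sigma_iy_i)$. The margin before sampling is $\mu_K/2\ge1/\sqrt{8K}$.

**Part (ii).** Let $t=\lceil\ln(16n)/(2\varepsilon^2)\rceil$. Draw independent $\omega_{u,j}$ for $u\in[n]$ and $j\in[t]$, and record the $nt$ signs $\Phi_{\omega_{u,j}}(x_u)$ of the query. For fixed $Y$ and $\pi$, Hoeffding's inequality shows that
$$\frac1{4nt}\sum_{u,j}\Phi_{\omega_{u,j}}(x_u)\Psi_{\omega_{u,j}}(y_{\pi(u)})$$
deviates from its mean by at least $\varepsilon/2$ with probability at most $2e^{-2nt\varepsilon^2}$. The union bound over $\pi$ is at most $1/8$.

So, with probability at least $7/8$, the recorded signs determine $\delta(X,Y)-\frac1n\sum_ua(x_u)$ with error less than $\varepsilon/2$. Comparing the estimates for $Y_{2i-1}$ and $Y_{2i}$ gives a guess $\hat\sigma_i$ that equals $\sigma_i$ with probability at least $3/4$.

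For fixed samples, $\hat\sigma$ takes at most $2^{nt}$ values. The maximal inequality for subgaussian variables gives
$$K'/2\le\mathbb E\langle\sigma,\hat\sigma\rangle\le\sqrt{2K'nt\ln2}.$$
Hence $K'\le6nt$.

**Part (iii).** We use a Reed–Muller code. The polynomials of degree at most $F-2$ on $\mathbb F_F^m$ form a space of dimension
$$k=\binom{F-2+m}{m}\ge\frac{F^m}{2\,m!}\ge\frac{n}{4F\,m!}.$$
Choose $k$ points at which their values can be prescribed freely. Given $k$ message bits, take the polynomial with those values. Apply to all its values an $\mathbb F_2$-linear map $\mathbb F_F\to\mathbb F_2$ that fixes 1.

Such a polynomial sums to zero on every line. So each message bit is the parity of the other $F-1$ code bits on any line through its point. These punctured lines are disjoint, and there are at least $F^{m-1}$ of them.

Repeat the codeword $\lfloor n/(2F^m)\rfloor$ times. Its length is at most $n/2$. Message bit $i$ is now the parity of every set in a family $\mathcal S_i$ of at least $n/(4F)$ disjoint sets. The number and sizes of these sets do not depend on $i$.

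Apply Lemma 11, encoding a separate message in each of the $L$ layers and using the $kL$ corpus items $Y_{l,\mathcal S_i}$. The distances take two values, according to the corresponding message bit. These differ by at least $1/(64F\sqrt{2L})$.

Let $L$ be the largest odd integer at most $2^{-15}(F\varepsilon)^{-2}$. It exists and is at least a third of that bound. The gap is then at least $2\varepsilon$, and sampling leaves margin $\varepsilon$. The product $kL$ satisfies the claimed bound.

**The final assertion.** Choose a power of two $F=(\log_2n)^{A_n}$, with $A_n\to\infty$ so slowly that $F=n^{o(1)}$ and $F\le1/(200\varepsilon)$. Then $m!\le(\log_2n)^m\le n^{1/A_n}$. Combine (ii) and (iii). ∎

#### C.2.3 Proof of Proposition 8

Let $f_i(z)$ be the expectation of $(-1)^{\text{output}}$ for the decoder of bit $i$. On codewords, $f_i\ge2\eta$ when that bit is 0, and $f_i\le-2\eta$ when it is 1. The Fourier expansion of $f_i$ has degree at most $r$. Smoothness gives, for every position $j$,
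$$\sum_{S\ni j}|\hat f_i(S)|\le\theta:=2^rb/N.$$

Take $M=\lfloor n/(4N)\rfloor$ copies of the codeword and $M$ copies of its complement. For each nonempty $S$, put $\lfloor M|\hat f_i(S)|/\theta\rfloor$ copies of $S$ into $\mathcal S_i$. When $\hat f_i(S)<0$, take exactly one bit of each copy from a complemented codeword. Each position is needed at most $M$ times, so the sets can be chosen disjoint.

The number of sets with odd parity is a constant minus $Mf_i(z)/(2\theta)$, up to rounding error $(N+1)^r/2$. For large $A$, the two values of bit $i$ therefore separate this count by at least $\eta M/\theta$.

Lemma 11 with $L=1$ gives thresholds $t_i\in[0,1/4]$ such that the distance is at most $t_i$ when bit $i$ is 1, and at least $t_i+g$ otherwise. Here $g=\eta/(2^{r+7}b)$. An $\Omega(g)$ fraction of the thresholds lie in one interval of length $g/2$. Keep those corpus items and sample. This leaves margin $g/4$. ∎

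### C.3 Proofs of the results in Section 4.2

#### C.3.1 A nearly independent pair of neighbors

**Lemma 12.** *For $t\ge1$ and $1<r<2$, there are random $U,V\in\{0,\dots,t\}$ with $|U-V|\le1$ and a common marginal $\pi$ of full support, such that for all $f,g$,*
$$\mathbb E f(U)g(V)\le\|f\|_{L^r(\pi)}\|g\|_{L^r(\pi)}.$$

**Proof:** Fix $b>1/(r-1)$ and put $w_i=s^{b^i}$ for $1\le i\le t$, with $s>0$ small. Define the joint law by $P_{i-1,i}=P_{i,i-1}=w_i$, with the remaining mass at $(0,0)$. As $s\to0$, we have $\pi_0\to1$ and $\pi_i\sim w_i$ for $i\ge1$. We claim that
$$\Lambda:=\sum_{i,j}\frac{|P_{ij}-\pi_i\pi_j|}{(\pi_i\pi_j)^{1/r}}\longrightarrow0.$$
The $(0,0)$ term tends to zero. So does $(\pi_i\pi_j)^{1-1/r}$ for every other pair. The remaining contributions are asymptotic to $w_1^{1-1/r}$ and, for $i\ge2$, to $w_{i-1}^{(b(r-1)-1)/r}$. This proves the claim.

Choose $s$ with $\Lambda\le r-1$. Since $|f(i)|\le\pi_i^{-1/r}\|f\|_r$ for every function $f$,
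$$\mathbb E f(U)g(V)\le\mathbb Ef\,\mathbb Eg+(r-1)\|f-\mathbb Ef\|_r\|g-\mathbb Eg\|_r.$$
The convexity inequality of Ricard and Xu (2016) states that, for $1<r\le2$,
$$(\mathbb Ef)^2+(r-1)\|f-\mathbb Ef\|_r^2\le\|f\|_r^2.$$
Cauchy–Schwarz completes the proof. ∎

The inequality extends to independent products of the pair, by conditioning on one coordinate at a time.

#### C.3.2 Proof of Theorem 9

*Construction.* Put $\lambda=1-2\gamma$ and choose $t$ with $\lambda^t\le\gamma$. Apply Lemma 12 with $r=2/(2-\eta)$. Choose $k$ so that two independent samples from $\pi^k$ have $\ell_\infty$ distance $t$ with probability at least $1-\gamma/2$.

Apply Lemma 4 to the graph on $\{0,\dots,t\}^k$ whose edges join points at $\ell_\infty$ distance 1. Its graph metric is the $\ell_\infty$ metric. Let $n_0$ be the list length. We may assume $n\ge n_0/\gamma$, since a small $a$ makes the theorem trivial otherwise.

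Take $\ell=\lfloor n/n_0\rfloor$ independent copies of the entire family of random rows. Encode a word $v=(v_1,\dots,v_\ell)$ by stacking the list of $v_j$ from copy $j$, for $j\in[\ell]$. Pad every word to $n$ rows with the same fresh balanced rows. Only $O(n)$ distinct rows occur, so sampling with error $\gamma/4$ gives embeddings $X_v$ of width $O(\log 2n)$.

*Near pairs.* Draw $(u,v)$ from the product of $k\ell$ copies of the pair in Lemma 12. Corresponding blocks are equal or adjacent, so $\delta(X_u,X_v)\le\gamma$ always.

*Far pairs.* Draw $u$ and $v$ independently from $\mu=\pi^{k\ell}$. Except with probability $e^{-\gamma^2\ell/2}$, at least $(1-\gamma)\ell$ blocks are at distance $t$. These blocks contain at least a $1-2\gamma$ fraction of the query rows. Before sampling, each such row costs at least $(1-\gamma)/4$ against every corpus row, and all other costs are nonnegative. Hence
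$$\delta(X_u,X_v)\ge\tfrac14(1-2\gamma)(1-\gamma)-\tfrac\gamma4\ge\tfrac14-\gamma.$$

*Collisions.* For fixed $f,h$ and a bucket $j$, put
$$w_j=\mu\{u:f(X_u)=j\}\cdot\mu\{v:h(X_v)=j\}.$$
Cauchy–Schwarz gives $\sum_j\sqrt{w_j}\le1$. The far pairs give $\mathbb E\sum_jw_j\le p'+e^{-\gamma^2\ell/2}$. For the near pairs, apply Lemma 12, then Hölder's inequality, then Jensen's:
$$p\le\mathbb E\sum_jw_j^{1-\eta/2}\le\mathbb E\Big[\Big(\sum_jw_j\Big)^{1-\eta}\Big(\sum_j\sqrt{w_j}\Big)^{\eta}\Big]\le\big(p'+e^{-\gamma^2\ell/2}\big)^{1-\eta}.$$
Since $\ell\ge n/(2n_0)$, the theorem follows. ∎

#### C.3.3 Proof of Theorem 10

We use Theorem 3.1 of Rubinstein (2018). For $2\le T\le m$, it gives a polynomial-time protocol for disjointness of two subsets of $[m]$. Merlin sends Alice $O(m\log T/T)$ bits. Alice and Bob then toss $O(\log m)$ shared coins, and Bob sends Alice $O(T\log T)$ bits. On disjoint inputs, some message from Merlin makes Alice always accept. On other inputs, every message makes her accept with probability at most $1/2$.

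*Parameters.* Assume $\beta\le1$. In case (a), take $\lambda$ rational and put $\tau''=(1-\lambda^3)/4$. In case (b), choose $\tau''\in(\tau',\varphi^{-5})$. Fix $\gamma>0$ with $(1-\gamma)\tau''>\tau'$.

Take an Orthogonal Vectors instance of size $N$, in the dimension $m=O(\log N)$ that OVC supplies for $\beta/2$. Choose a constant $T$ so that Merlin has at most $N^{\beta/4}$ messages. Repeat the random test a constant number of times to reduce its error to $\gamma/2$. Bob's messages form an alphabet $\Sigma$ of constant size.

Draw $\ell=O(\gamma^{-2}\log N)$ coin strings. By Hoeffding's inequality and a union bound, with high probability Alice accepts at most $\gamma\ell$ of them, for every nonorthogonal pair and every message from Merlin.

*Embeddings.* Apply Lemma 4 in case (a), or Lemma 5 with $\varepsilon=\tau''$ in case (b), to the membership table with queries $2^\Sigma$ and corpus $\Sigma$, made connected as before. This is a fixed finite construction. Take $\ell$ independent copies of it.

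For each vector of Alice and each message from Merlin, create a query. Its $j$-th block is the list, in copy $j$, of the set of messages that she accepts on coin string $j$. For each vector of Bob, create a corpus item whose $j$-th block is the list of his message on that string.

*Correctness.* An orthogonal pair, with the correct message from Merlin, makes every block relevant. The distance is then less than $\tau$ in case (a), and zero in case (b).

For a nonorthogonal pair, at least $(1-\gamma)\ell$ blocks are irrelevant. Each query row in such a block costs at least $\tau''$ against every corpus row. Within its block this follows from the construction. Across blocks it follows from (1) or Lemma 5(c). All other costs are nonnegative, so the distance is at least $(1-\gamma)\tau''>\tau'$.

There are $O(\ell)$ distinct random rows. Sampling therefore preserves the gap, and the exact zeros in case (b), with $n=O(\log N)$ and $D=O(\log\log N)$.

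*Running time.* After duplicating items, both sides have size $O(N^{1+\beta/4})$. The reduction takes time $N^{1+\beta/4}\,\mathrm{polylog}\,N$. An algorithm with exponent $2-\beta$ would thus solve the original instance in time $O(N^{2-\beta/2})$, contradicting OVC. ∎
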